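# Rescheduling Flexible Loads in the Majorization Order: The Log-Log Price of Cancellation

Claude

*Autonomous unpublished manuscript*

Abstract— **Interruptible unit-rate loads that share one time horizon can be admitted one at a time, so that the total load profile stays least in the majorization order and no earlier load is rescheduled. Once loads may cancel, withdrawing one unit of demand from such a schedule can force every remaining load to move. We determine how much rescheduling is necessary when the integer base load is fixed. We give a deterministic online scheduler that keeps the profile exactly optimal and moves $O(r\log\log(r+4))$ units of energy when a load of demand $r$ arrives or cancels. The bound is independent of the horizon, the base load, and the number of other loads. No scheduler achieves $o(r\log\log r)$ on all instances, even in the amortized sense and with full knowledge of the future. More generally, a Kraft inequality characterizes, up to an absolute constant factor, all attainable rescheduling budgets that depend only on the demand.**

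## I. Introduction

An operator who controls flexible loads, such as electric vehicles, would like their sum with the base load to be flat. Mo, Chen, and Qiu [1] measure flatness by majorization. In their model, each load needs a given number of time slots and accepts any slots of the horizon. They show that a least total profile is reached by a sequential rule, which serves each new load in the currently lowest slots. In particular, an arrival never requires a change to an announced schedule.

Customers also cancel. How much of the announced schedule must then be changed to keep the profile optimal? The sequential rule offers no protection. With $T$ slots, it can produce a schedule in which the cancellation of a one-slot load forces all the other $T-1$ loads to move (Example 1).

In this paper, we show that this fragility can be avoided at a small price, and we find the order of that price. We count the units of energy of continuing loads that change slot. For the model of [1] with a fixed base load, the results are as follows.

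- An arrival or cancellation of demand $r$ can be handled online with $O(r\log\log(r+4))$ moves in the worst case (Theorem 4.1). Alternatively, arrivals can remain free of moves, with the same bound amortized over all events (Corollary 1).
- If the possible demands have $k$ distinct binary orders of magnitude, the best guarantee over all horizons and base loads is $\Theta(1+\log k)$ moves per unit of demand. For demands up to $R$, this is $\Theta(\log\log R)$. The lower bound holds offline and amortized (Theorem 4.2 and Corollary 2).
- Up to a constant factor, a budget depending only on the demand is attainable exactly when it satisfies a Kraft inequality (Theorem 4.3).

The static problem is well understood. Full proofs for [1] appear in [2], and least majorized elements are treated more generally in [3], [4]. The closest dynamic work we know is that of Bender et al. [5] on unit jobs with time windows. They obtain $O(\log^* n)$ reallocations per update for $n$ jobs when there is constant-factor slack, and show that linear cost can be necessary without slack. Our loads have no windows, but they occupy many slots and the schedule must be exactly optimal. A superconstant offline lower bound for a different problem, dynamic edge orientation, was recently proved in [6]. We know of no earlier bound for cancellations in the model of [1].

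Several ingredients are borrowed. Our leveling map is chip-firing on a path, and Lemma 2.1(c) is a least action principle in the sense of [7]. Storing partial solutions in a tree follows the dynamic convex hulls of [8], and the tree is shaped by the alphabetic codes of [9]. Lemma 4.2 is a discrete relative of the martingale couplings of [10], which pair excesses with deficits. Summing disjoint costs over the nodes of a tree is a familiar lower-bound technique [11].

Section II collects the preliminaries, and Section III states the problem. Section IV contains the scheduler, the lower bound, and the characterization. Examples are given in Section V, and Section VI concludes.

## II. Notation and Preliminaries

Vectors are bold and are compared entrywise by $\le$. The all-one vector is $\boldsymbol 1$, and $\boldsymbol 1_r$ has ones in its first $r$ positions and zeros elsewhere. For integers $a<b$, put $(a,b]=\{a+1,\dots,b\}$. We write $x^{\pm}=\max\{\pm x,0\}$. Logarithms have base two. The *magnitude classes* are
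$$\mathcal B_0=\{1\},\qquad \mathcal B_j=(2^{j-1},2^j],\quad j\ge1 .$$

### A. Majorization and Zero-one Matrices

We write $\boldsymbol x\prec\boldsymbol y$ if the two vectors have the same sum and, for every $k$, the $k$ smallest entries of $\boldsymbol x$ sum to at least as much as those of $\boldsymbol y$. The conjugate $\boldsymbol r^*$ of a list of demands has entries $r^*_t=|\{n:r_n\ge t\}|$.

*Theorem 2.1 (Gale–Ryser [12], [13]):* Let $\boldsymbol r$ and $\boldsymbol h$ be non-negative integer vectors, where $\boldsymbol h$ has length $T$ and every $r_n\le T$. A zero-one matrix with row sums $\boldsymbol r$ and column sums $\boldsymbol h$ exists if and only if $\boldsymbol h\prec\boldsymbol r^*$.

### B. The Leveling Map

For $\boldsymbol y\in\mathbb Z^m$, the operation $\sigma_i$ moves one unit from $y_i$ to $y_{i+1}$ if $y_i>y_{i+1}$, and otherwise does nothing. A *sweep* applies $\sigma_1,\dots,\sigma_{m-1}$ in turn. The entries stay between their initial minimum and maximum, and each effective operation increases $\sum_i iy_i$. Repeated sweeps therefore reach a non-decreasing vector with the same sum, which we denote by $\Lambda(\boldsymbol y)$.

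*Lemma 2.1:* The map $\Lambda$ has the following properties.

(a) $\Lambda(\boldsymbol y+\boldsymbol 1)=\Lambda(\boldsymbol y)+\boldsymbol 1$, and $\boldsymbol y\le\boldsymbol y'$ implies $\Lambda(\boldsymbol y)\le\Lambda(\boldsymbol y')$.

(b) If $\boldsymbol y$ is the concatenation of $\boldsymbol p$ and $\boldsymbol q$, then $\Lambda(\boldsymbol y)$ is at most $\Lambda(\boldsymbol p)$ on the first part and at least $\Lambda(\boldsymbol q)$ on the second.

(c) Let $\boldsymbol w$ be a non-decreasing integer vector with the same sum as $\boldsymbol y$. If its prefix sums are at most those of $\boldsymbol y$, then they are at most those of $\Lambda(\boldsymbol y)$.

*Proof:* (a) The first claim is immediate. For the second, it suffices that each $\sigma_i$ preserves $\boldsymbol y\le\boldsymbol y'$. This is clear if it acts on both vectors or on neither. If it acts only on $\boldsymbol y$, then $y_{i+1}+1\le y_i\le y_i'\le y'_{i+1}$. If it acts only on $\boldsymbol y'$, then $y_i\le y_{i+1}\le y'_{i+1}\le y'_i-1$.

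(b) Raise every entry of $\boldsymbol q$ to $\max_t y_t$. No unit then crosses the junction, so the first part levels to $\Lambda(\boldsymbol p)$. Now apply (a). For the second part, lower every entry of $\boldsymbol p$ to $\min_t y_t$.

(c) Let $Y_i$ and $W_i$ be the current prefix sums. An effective $\sigma_i$ lowers $Y_i$ by one and changes no other prefix sum. Just before it acts,
$$2Y_i>Y_{i-1}+Y_{i+1}\ge W_{i-1}+W_{i+1}\ge2W_i .$$
Hence $Y_i-1\ge W_i$. ∎

## III. Problem Formulation

The slots are $\mathcal T=\{1,\dots,T\}$, and the base load $\boldsymbol d$ is a fixed non-negative integer vector. Every load may use every slot, so we renumber the slots to have
$$d_1\le d_2\le\dots\le d_T .$$
Load $n$ has an integer demand $r_n\in\mathcal T$. A *schedule* gives it a set $\mathcal X_n\subseteq\mathcal T$ of $r_n$ slots. If $h_t$ loads use slot $t$, the total load profile is $\boldsymbol d+\boldsymbol h$. A schedule is *optimal* if its total profile is majorized by that of every schedule for the same loads.

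The system starts empty. An *event* is the arrival or cancellation of one load, and the *demand of the event* is the demand of that load. As in day-ahead planning, all slots remain available throughout. After each event, the scheduler must announce an optimal schedule. The number of *moves* at the event is
$$\sum_n|\mathcal X_n\setminus\mathcal X_n'|,$$
where the sum is over loads present both before and after it. Primes will denote quantities after an event.

*Definition 1:* A *budget* is a function $c:\{1,2,\dots\}\to[0,\infty]$.

- It is *attainable online* if, for every $T$ and $\boldsymbol d$, a deterministic scheduler that sees only the past makes at most $c(r)$ moves at each event of demand $r$.
- It is *attainable offline* if, for every $T$, $\boldsymbol d$, and finite event sequence with demands $r^{(1)},r^{(2)},\dots$, some sequence of optimal schedules makes at most $\sum_e c(r^{(e)})$ moves in total.

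The offline notion allows both foresight and amortization. Our problem is to find the attainable budgets.

## IV. Analysis of the Rescheduling Problem

We first describe an optimal schedule as a set of corrections to a naive one. We then maintain these corrections in a tree, prove a matching lower bound, and combine the two results.

### A. Optimal Schedules from Transfers

The naive schedule serves load $n$ in slots $(0,r_n]$. Its total profile is $\boldsymbol z=\boldsymbol d+\boldsymbol r^*$. Define
$$\boldsymbol s=\Lambda(\boldsymbol z),\qquad \boldsymbol h=\boldsymbol s-\boldsymbol d,\qquad \boldsymbol x=\boldsymbol z-\boldsymbol s=\boldsymbol r^*-\boldsymbol h .$$

*Lemma 4.1:* The vector $\boldsymbol s$ is majorized by the total profile of every schedule. Moreover, $h_j\le h_i+1$ whenever $i<j$.

*Proof:* Any schedule places at most $\sum_n\min\{r_n,k\}=\sum_{t\le k}r_t^*$ units in the first $k$ slots. The prefix sums of its total profile are thus at most those of $\boldsymbol z$. The same holds for the non-decreasing rearrangement of that profile. Lemma 2.1(c) gives the first claim.

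For the second, we show that
$$y_j-y_i\le\max\{1,d_j-d_i\}\qquad(i<j)\tag{1}$$
holds for every vector $\boldsymbol y$ met while leveling $\boldsymbol z$. It holds initially because $\boldsymbol r^*$ is non-increasing. An effective $\sigma_k$ increases $y_j-y_i$ only if $i=k$ or $j=k+1$. There are three cases.

- For the pair $(k,k+1)$, the new difference is at most $1$.
- For $(k,j)$ with $j>k+1$, it is at most the old $y_j-y_{k+1}$.
- For $(i,k+1)$ with $i<k$, it is at most the old $y_k-y_i$.

Since $\boldsymbol d$ is non-decreasing, (1) is preserved in each case. Applying (1) to $\boldsymbol s$ and subtracting $d_j-d_i\ge0$ gives $h_j-h_i\le1$. ∎

A *transfer system* is a multiset of pairs $(i,j)$ with $i<j$, called transfers, such that exactly $x_t^+$ start and exactly $x_t^-$ end at each slot $t$. A *proper labeling* assigns to each transfer $(i,j)$ a load $n$ with $i\le r_n<j$, so that transfers sharing a slot have different labels.

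*Lemma 4.2:* In a transfer system, every proper partial labeling extends to a proper labeling. Given a proper labeling, let $\mathcal X_n$ be obtained from $(0,r_n]$ by replacing $i$ with $j$ for every transfer $(i,j)$ labeled $n$. This schedule is optimal.

*Proof:* Consider an unlabeled transfer $(i,j)$. By Lemma 4.1, the number of loads with $i\le r_n<j$ is
$$r_i^*-r_j^*=x_i^++x_j^-+h_i-h_j\ge x_i^++x_j^--1 .$$
At most $x_i^++x_j^--2$ other transfers share a slot with it. A label is therefore available.

The transfers labeled $n$ remove distinct slots of $(0,r_n]$ and add distinct slots outside it, so $|\mathcal X_n|=r_n$. Slot $t$ is used by $r_t^*-x_t=h_t$ loads. The total profile is $\boldsymbol s$, which is optimal by Lemma 4.1. ∎

Thus, changing one transfer never forces us to relabel another. It remains to keep the transfer system itself stable.

### B. Solution Algorithm

Fix a binary tree whose leaves are the slots in order. Each internal node $v=(a,b]$ is split into a left child $v_L$ and a right child $v_R$. Put $\boldsymbol s^v=\Lambda(\boldsymbol z|_v)$ for every node. For internal nodes, put
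$$\boldsymbol x^v=(\boldsymbol s^{v_L},\boldsymbol s^{v_R})-\boldsymbol s^v .$$
This vector sums to zero. By Lemma 2.1(b), it is non-negative on $v_L$ and non-positive on $v_R$.

At $v$ we store a multiset of *links*, each directed from a slot of $v_L$ to a slot of $v_R$, such that slot $t$ meets exactly $|x_t^v|$ of them. The links of all nodes form an acyclic multigraph. In this multigraph, the out-degree minus the in-degree of $t$ telescopes to
$$\sum_{v\ni t}x_t^v=z_t-s_t=x_t .$$
By flow decomposition, the links can be partitioned into directed paths, with $x_t^+$ starting and $x_t^-$ ending at each $t$. We call these paths *routes*. Their endpoints form a transfer system.

The scheduler stores the links, the routes, and a proper labeling. Initially $\boldsymbol z=\boldsymbol d$ is non-decreasing, so there are no links.

---

**Algorithm 1** Rescheduling after an Event

**Input:** The current links and labeled routes, and an event.
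**Output:** An optimal schedule for the new set of loads.

1. Compute $\boldsymbol x'$ and every $\boldsymbol x'^v$.
2. At each node $v$, delete links one at a time at slots $t$ that meet more than $|x_t'^v|$ of its links. Then add links from $v_L$ to $v_R$ until all degrees are exact.
3. Discard each route that contains a deleted link or is labeled by a cancelled load. Then discard routes one at a time at slots $t$ where more than $(x'_t)^+$ start or more than $(x'_t)^-$ end. Surviving links of discarded routes stay in the multigraph.
4. Partition the links outside the retained routes into new routes.
5. Keep the labels of retained routes, label the new routes by Lemma 4.2, and announce the resulting schedule.

---

For an internal node $v=(a,b]$, define
$$w_v(r)=\big(\min\{r-a,\,b-r\}\big)^+,\qquad W(r)=\sum_v w_v(r).$$
Only ancestors of slot $r$ contribute to $W(r)$.

*Lemma 4.3:* Algorithm 1 is well defined and outputs an optimal schedule. At an event of demand $r$, it makes at most $4W(r)+7r$ moves.

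*Proof:* In Step 2, the missing degrees on the two sides have equal sums, so the links can be completed. After Step 3, the links outside the retained routes have out-degree minus in-degree between $0$ and $x_t'$ at each $t$. Flow decomposition therefore supplies exactly the missing routes. Retained labels remain proper, and Lemma 4.2 gives optimality.

We next bound the changes in $\boldsymbol x^v$ and $\boldsymbol x$. A cancellation reverses an arrival, so we may assume $\boldsymbol z'=\boldsymbol z+\boldsymbol 1_r$. By Lemma 2.1(a), for every node $u$,
$$\boldsymbol s'^u-\boldsymbol s^u\ \text{ is a zero-one vector with }|u\cap(0,r]|\text{ ones}.\tag{2}$$
Hence $\boldsymbol x'^v-\boldsymbol x^v$ is the difference of two zero-one vectors on $v$, each with $q=|v\cap(0,r]|$ ones. Consequently,
$$\|\boldsymbol x'^v-\boldsymbol x^v\|_1\le2\min\{q,|v|-q\}=2w_v(r).$$
Applying (2) at the root also gives $\|\boldsymbol x'-\boldsymbol x\|_1\le2r$.

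Step 2 thus deletes at most $2W(r)$ links, and each lies on one route. A cancelled load labels at most $r$ routes, since these start at distinct slots of $(0,r]$. The second part of Step 3 discards at most $\|\boldsymbol x'-\boldsymbol x\|_1\le2r$ routes. The number $D$ of discarded routes is therefore at most $2W(r)+3r$.

The total number of routes is $\|\boldsymbol x\|_1/2$, which grows by at most $r$. So at most $D+r$ routes are new. A continuing load can lose a slot only at the end of a discarded route or at the start of a new route bearing its label. There are at most $2D+r\le4W(r)+7r$ moves. ∎

We now choose the tree.

*Theorem 4.1:* Let $\lambda_0,\lambda_1,\dots$ be real numbers with $\sum_j2^{-\lambda_j}\le1$. The budget
$$c(r)=(4\lambda_j+19)\,r,\qquad r\in\mathcal B_j,$$
is attainable online. In particular, so is
$$c(r)=r\,\big(8\log(\lceil\log r\rceil+2)+19\big).$$

*Proof:* We use the construction of [9]. Place disjoint intervals of lengths $2^{-\lambda_0},2^{-\lambda_1},\dots$ in order in $[0,1]$. The $j$th contains a dyadic interval of length $2^{-\lceil\lambda_j\rceil-1}$. Take the binary tree of these dyadic intervals for the classes meeting $\mathcal T$, and contract nodes with one child. Its leaves are the blocks $\mathcal B_j\cap\mathcal T$ in order, and block $j$ has depth at most $\lambda_j+2$. Below each block, split the slots repeatedly into halves, as evenly as possible.

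Let $r\in\mathcal B_j$. Each node above its block has $w_v(r)\le r$. If $j=0$, the block contains no internal node. If $j\ge1$, the ancestors of slot $r$ inside the block have sizes at most $2^{j-1},2^{j-2},\dots$. Since $w_v(r)\le|v|/2$, they contribute at most $2^{j-1}<r$ in total. Thus $W(r)\le(\lambda_j+3)r$, and Lemma 4.3 applies.

For the last claim, take $\lambda_j=2\log(j+2)$. Then $\sum_j2^{-\lambda_j}=\pi^2/6-1<1$. ∎

The undisturbed arrivals of [1] can be retained if we accept an amortized bound.

*Corollary 1:* For the same numbers $\lambda_j$, there is an online scheduler that makes no moves at arrivals. Its total number of moves is at most the sum of $(4\lambda_j+20)r$ over all arrivals and cancellations, where $r\in\mathcal B_j$ is the demand of the event.

*Proof:* Run Algorithm 1 in the background. Serve each arriving load in the lowest slots of the announced profile. At each cancellation, adopt the background schedule.

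Before an arrival, the announced profile is optimal, hence a rearrangement of $\boldsymbol s$. By (2), some choice of $r$ slots for the new load gives a rearrangement of $\boldsymbol s'$. This choice must consist of $r$ lowest slots, since otherwise an exchange would reduce the sum of squares. All choices of $r$ lowest slots give the same profile up to rearrangement. Optimality is therefore preserved.

Load $n$ makes at most $r_n$ moves at its first adoption of the background schedule. By the triangle inequality, each later adoption costs it no more than its background moves since the previous one. ∎

*Remark 1:* Algorithm 1 takes time polynomial in $T$ and the number $N$ of present loads. Indeed, $\boldsymbol s^v\ge\boldsymbol d|_v$ by Lemma 2.1(a), so leveling lowers each prefix sum by at most $NT$.

*Remark 2:* By [1, Remark 1], a load with demand $r$ and integer maximum rate $\bar r$ is equivalent to $\bar r$ unit-rate loads with demands $\lfloor r/\bar r\rfloor$ or $\lceil r/\bar r\rceil$. Its arrival or cancellation therefore costs $O(r\log\log(4+r/\bar r))$ moves.

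### C. Lower Bound

We begin with a linear bound.

*Proposition 1:* Every budget attainable offline satisfies $c(r)\ge r/6$.

*Proof:* Let $T=3r$, with $d_t=0$ on the first $r$ slots and $d_t=2$ elsewhere. All loads have demand $r$. With two loads, the optimum is flat and both use the first $r$ slots. With five loads, the optimum is again flat, and these slots carry $3r$ flexible units.

Starting from two loads, let three arrive, and then cancel the three oldest. The two initial loads start in the first $r$ slots, and the two survivors end there. When five loads are present, at least $r$ of the $4r$ units of these four loads lie elsewhere. The six events thus force at least $r$ moves. Repeating the cycle proves the claim. ∎

The main bound uses demands of many different magnitudes.

*Theorem 4.2:* Let $H\ge1$ and $K=2^H$. Let $\rho_1,\dots,\rho_{K+1}$ be positive integers with $\rho_{i+1}\ge2\rho_i$, and let $T\ge\rho_{K+1}$. For every $\kappa<H/48-1$, there are a base load and an event sequence using only these demands, with the following property. Every sequence of optimal schedules makes more than $\kappa$ times as many moves as the total demand of the events.

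*Proof:* We construct one sequence of unit changes that causes oscillations at all $H$ levels of a binary tree. We then show that different nodes require different moves.

**Step 1: A signal.** Take the complete binary tree with leaves $1,\dots,K$. Feed its root the sequence $+1,-1,+1,-1,\dots$ of length $Q=2\cdot10^H$. Each sign is passed down to a leaf as follows.

A node of depth $\ell<H$ receives runs of $5^\ell$ equal signs, with consecutive runs of opposite sign. It groups these runs into phases of ten. In odd phases, it sends positive signs left and negative signs right. In even phases, it does the reverse. Each child then receives alternating runs of length $5^{\ell+1}$, and the left child starts with a positive run. The node receives $Q/2^\ell$ signs in all, which form an even number of complete phases.

At time $k\in\{0,\dots,Q\}$, let $y_u$ be the sum of the signs that node $u$ has received among the first $k$. For a node of depth $\ell$, we have $|y_u|\le5^\ell$. For the root and for left children, also $y_u\ge0$. All these sums vanish at times $0$ and $Q$.

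Put $Y_0=0$ and $Y_i=y_1+\dots+y_i$ for $i\le K$, where the terms refer to leaves. By binary expansion, $(0,i]$ is the root or a disjoint union of left children of distinct depths. Hence $Y_i\ge0$.

Consider an internal node $v=(a,b]$ of depth $\ell$, with midpoint $m$, and put $A=5^{\ell+1}$. The expansions of $a$ and $b$ use only depths at most $\ell$. Therefore
$$0\le Y_a,Y_b\le A/4,\qquad Y_m=Y_a+y_{v_L}.\tag{3}$$

**Step 2: The loads.** Put $\rho_0=0$ and $\mathcal S_i=(\rho_{i-1},\rho_i]$. Let $M$ be a common multiple of the sizes $|\mathcal S_i|$, and let $P=2M5^H$. Define
$$y_{K+1}=-Y_K,\qquad q_i=My_i/|\mathcal S_i|\quad(i\le K+1),\qquad q_{K+2}=0 .$$
At *checkpoint* $k$, the system contains $P+q_i-q_{i+1}\ge0$ loads of demand $\rho_i$, evaluated at time $k$.

Let $\bar h_t=P(K+2-i)$ on $\mathcal S_i$, and let $\bar h_t=0$ beyond $\rho_{K+1}$. Take the base load $d_t=P(K+1)-\bar h_t$. At each checkpoint, $r_t^*=\bar h_t+q_i$ on $\mathcal S_i$, so
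$$\sum_{t\le\rho_i}(r_t^*-\bar h_t)=MY_i\ge0\qquad(0\le i\le K).\tag{4}$$
These prefix sums vanish from $\rho_{K+1}$ onward and are linear on each $\mathcal S_i$. Both $\bar{\boldsymbol h}$ and $\boldsymbol r^*$ are non-increasing, so $\bar{\boldsymbol h}\prec\boldsymbol r^*$. By Theorem 2.1, a constant total profile is feasible. Every optimal schedule at a checkpoint therefore has column sums $\bar{\boldsymbol h}$.

Between consecutive checkpoints, one leaf value and $y_{K+1}$ each change by one. Changing $y_i$ by one requires arrivals and cancellations of total demand at most
$$M(\rho_i+\rho_{i-1})/|\mathcal S_i|\le3M .$$
Perform the net changes as single events, in any fixed order. The whole cycle from checkpoint $0$ to checkpoint $Q$ has total demand
$$E\le6MQ.\tag{5}$$

**Step 3: Defects.** Call a pair $(n,t)$ a *defect* if $t$ belongs to exactly one of $\mathcal X_n$ and $(0,r_n]$. A defect *covers* $i\in\{0,\dots,K\}$ if
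$$t\le\rho_i\le r_n\qquad\text{or}\qquad r_n<\rho_i<t .$$
The indices it covers form an interval, possibly empty, determined by $r_n$ and $t$.

In both cases $r_n\ge\rho_i$ and $r_n<\rho_i$, load $n$ has exactly $\min\{r_n,\rho_i\}-|\mathcal X_n\cap(0,\rho_i]|$ defects covering $i$. By (4), exactly $MY_i$ defects cover $i$ at a checkpoint.

Assign a defect to the internal node $v=(a,b]$ if it covers the midpoint $m$ but neither $a$ nor $b$. Its interval then contains $m$ and lies strictly between $a$ and $b$, so it is assigned to at most one node. Let $F_v$ be the number of defects assigned to $v$. At each checkpoint,
$$M(Y_m-Y_a-Y_b)\le F_v\le MY_m .$$
By (3), $F_v\le MA/4$ when $y_{v_L}=0$, and $F_v\ge3MA/4$ when $y_{v_L}=A$.

**Step 4: Counting.** The child $v_L$ receives $Q/(2^{\ell+1}A)$ runs. Each takes $y_{v_L}$ from one of $0$ and $A$ to the other. The total variation of $F_v$ over a cycle is therefore at least $MQ/2^{\ell+2}$. Summing over the $2^\ell$ nodes at each of the $H$ depths gives at least $HMQ/4$.

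On the other hand, a move changes the status of two pairs $(n,t)$. An arriving or cancelled load of demand $r$ has at most $2r$ defects. If the cycle uses $C$ moves, it follows that
$$2C+2E\ge HMQ/4 .$$
By (5), $C\ge(H/48-1)E$.

The cycle restores the number of loads of each demand. Repeat it until the demand of the initial arrivals, which create checkpoint $0$, is negligible. ∎

The proof places no restriction on how the schedules are chosen. In particular, it applies to every realization of a randomized scheduler that always announces an optimal schedule.

### D. Attainable Budgets

For a budget $c$, let
$$\kappa_j=\min_{r\in\mathcal B_j}c(r)/r$$
be its smallest allowance per unit in class $j$. We use the convention $2^{-\infty}=0$, and we have not tried to optimize the constants.

*Theorem 4.3:* For every budget $c$, the following statements hold.

(a) If $c$ is attainable offline, then $\sum_j2^{-708\kappa_j}\le1/2$.

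(b) If $\sum_j2^{-\gamma\kappa_j}\le1/2$ for some $\gamma>0$, then $23\gamma c$ is attainable online.

Hence, if $c$ is attainable offline, an absolute constant multiple of $c$ is attainable online.

*Proof:* (a) Fix a finite $\kappa\ge0$ and put $H=\lfloor48\kappa\rfloor+49$, so that $H/48-1>\kappa$. Suppose more than $2^{H+1}$ classes have $\kappa_j\le\kappa$. Take every second one of them, and choose from each a demand with $c(r)\le\kappa r$. This gives $2^H+1$ demands, each at least twice the previous one, in contradiction with Theorem 4.2.

Thus at most $2^{48\kappa+50}$ classes have $\kappa_j\le\kappa$. We can therefore list the finite values in non-decreasing order as $\kappa_{(1)},\kappa_{(2)},\dots$, and $i\le2^{48\kappa_{(i)}+50}$. Proposition 1 gives $\kappa_{(i)}\ge1/6$, so $708\kappa_{(i)}\ge96\kappa_{(i)}+102$. Consequently,
$$\sum_j2^{-708\kappa_j}\le\sum_{i\ge1}\frac1{4i^2}<\frac12 .$$

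(b) Put $\lambda_j=\min\{\gamma\kappa_j,\,j+2\}$. Then $\lambda_j\ge1$ and $\sum_j2^{-\lambda_j}\le1$. For $r\in\mathcal B_j$, Theorem 4.1 allows at most
$$(4\lambda_j+19)r\le23\lambda_jr\le23\gamma\,c(r)$$
moves. ∎

*Corollary 2:* Suppose demands are restricted to a set meeting exactly $k$ magnitude classes, where $1\le k<\infty$. Over all horizons and base loads, the best guaranteed number of moves per unit of event demand lies between
$$\frac{1+\log k}{708}\qquad\text{and}\qquad23(1+\log k),$$
both online and offline. For demands up to $R$, it is $\Theta(\log\log R)$ as $R\to\infty$. Moreover, no budget $c(r)=o(r\log\log r)$ is attainable offline.

*Proof:* Apply Theorem 4.3 to the budget that equals $\kappa r$ on the given set and $\infty$ elsewhere. The set $\{1,\dots,R\}$ meets $\lceil\log R\rceil+1$ classes. Finally, $c(r)=o(r\log\log r)$ implies $\kappa_j=o(\log j)$, so the series in (a) diverges. ∎

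## V. Numerical Examples

The first example shows why the sequential rule alone is insufficient.

*Example 1:* Let $\boldsymbol d=(0,1,\dots,T-1)$ with $T\ge2$. A load of demand $1$ arrives first, followed by loads of demands $1,2,\dots,T-1$. Apply the sequential rule of [1], breaking ties toward the later slot.

The first load takes slot $1$. Before the subsequent load of demand $i$ arrives, slots $1,\dots,i-1$ have height $i-1$, slots $i$ and $i+1$ have height $i$, and all later slots are higher. That load therefore takes $\{1,\dots,i-1,i+1\}$.

Now cancel the first load. The naive schedule has constant total profile $T-1$, so every optimal schedule has column sums $\boldsymbol r^*$. This forces $\mathcal X_n=(0,r_n]$ for every load. All $T-1$ remaining loads must move.

Under Algorithm 1, we have $\boldsymbol x=(1,0,\dots,0,-1)$ before the cancellation and $\boldsymbol x'=\boldsymbol 0$ after it. There is a single route, from slot $1$ to slot $T$. Discarding it causes at most one move.

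The second example uses the data of [1, Example 2], with the slots sorted.

*Example 2:* Let $\boldsymbol d=(1,2,2,5,7)$, with demands $1,2,3,4$. Then
$$\boldsymbol z=(5,5,4,6,7),\qquad\boldsymbol s=(4,5,5,6,7).$$
The only transfer is $(1,3)$. Label it by the load of demand $1$, which is thus served in slot $3$.

Cancel the load of demand $2$. Without repair, the total profile would be $(3,4,5,6,7)$. Since $\boldsymbol z'=(4,4,4,6,7)$ is already non-decreasing, Algorithm 1 discards the transfer. The load of demand $1$ returns to slot $1$, and this single move restores optimality.

## VI. Conclusion and Future Work

For loads that share a horizon and a fixed base load, exact optimality in the majorization order can be maintained under cancellations with $\Theta(\log\log R)$ moves per unit of demand, where $R$ is the largest demand. The cost is governed by the number of magnitudes among the demands. For budgets depending only on the demand, foresight and amortization save at most a constant factor.

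Three questions remain open. Corollary 1 charges both arrivals and cancellations, and we do not know whether arrivals can be free of moves while every cancellation meets the worst-case bound of Theorem 4.1. One could also count the customers who are disturbed rather than the energy moved. Finally, individual time windows break the counting argument of Lemma 4.2, and it would be useful to identify the window structures that still permit cheap cancellation.
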